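# Visit Budgets for Uncertain Linear Systems: Convex Polytopic Reachability Can Require Uncountable Ordinals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhong, Zamani, and Caccamo enforce $\omega$-regular properties on disturbed linear systems by allowing a finite number of visits to rejecting automaton states and computing a hybrid controlled invariant (HCI) set. We let this budget be an ordinal and ask how large it has to be. The task considered is to reach one convex polytope without leaving another, under polytopic inputs and disturbances. The budgets that occur are exactly the ordinals below the closure ordinal of positive induction over the reals, which exceeds the first uncountable ordinal. They all occur for one stable, fully actuated system with rational data, in a large fixed dimension. Every projective subset of $[0,1]$ is a section of its winning region. Moreover, some rational instances admit a controller but no Borel measurable one, and the existence of a controller is at least as hard to decide as second-order arithmetic. These results concern exact synthesis, without a robustness margin.

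## 1. Introduction

A common way to enforce a liveness property is to replace it by a safety property. Zhong, Zamani, and Caccamo [1] do so for linear systems with bounded disturbances. Given a deterministic Streett automaton (DSA), the user chooses how often its rejecting states may be visited [1, Remark 3.8]. A controller is then read off an HCI set of the product system.

This raises the question of how large the budget must be before no winning initial state is lost. A finite budget may fail, because the disturbance can decide during the run how long the task will take. Ordinal budgets, which must decrease at each visit, account for this. With linear dynamics and convex constraints, one might expect very small ordinals to suffice. We determine which ordinals are needed for the most basic liveness task.

### 1.1. Related Works

On finite arenas, bounding visits is a complete method, known as *bounded synthesis* [2]. For continuous systems, *robust completeness* results [3, 4] give finite procedures when the specification can be enforced with a margin. *Backward reachability* for linear systems is often studied with a controlled invariant target, as in [5]. Finite budgets then suffice (Proposition 4.3).

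Among *hardness results*, Fijalkow et al. [6] prove that reachability for undisturbed linear systems is undecidable for non-convex input sets. For convex polytopes, they prove it as hard as the Skolem problem. Piecewise constant derivative systems reach the arithmetical and hyperarithmetical hierarchies through Zeno behavior [7, 8]. Dynamic programming with general Borel data can have non-Borel value functions [9].

The closest result is due to Platzer [10]. He shows that the winning-region iteration for *hybrid games* has closure ordinal at least $\omega_1^{\mathrm{CK}}$, a countable ordinal. These games have tests, assignments, discrete choices, and polynomial arithmetic, and their logic is closely tied to fixed-point logic [11]. The problems studied here have one linear equation and four convex polytopes.

### 1.2. Contribution

We show that every positive inductive definition over the reals, in the sense of Moschovakis [12], can be compiled into a convex polytopic reachability problem without lowering its ordinal stages (Theorem 3.2). This has three consequences.

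1. It identifies the possible budgets, and the possible sections of winning regions along segments (Theorem 4.1).
2. It gives a rational instance that can be won, but not by any Borel controller (Theorem 4.2).
3. It shows that no sound criterion expressible in second-order arithmetic recognizes all winnable rational instances (Theorem 5.1).

In contrast, exact $\omega$-regular synthesis is decidable for scalar systems on a bounded interval, with rational data and a nontrivial input (Proposition 5.3).

Several ingredients are known. Evaluation games for formulas are standard, as is the recovery of arithmetic from addition by recursion (cf. [13]). Tagging polytopes before taking their convex hull comes from disjunctive programming [14]. Moves that challenge the opponent appear in undecidability proofs for timed games [15]. The main new step is Lemma 3.5, which removes all non-convexity although both players may then make fractional choices.

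### 1.3. Organization

Section 2 defines budgets and states the problem. Section 3 gives the construction. Section 4 derives the size of the budgets, Section 5 treats complexity, and Section 6 concludes. Proofs are collected in the Appendix.

## 2. Notations and Preliminaries

### 2.1. Notations

We work in ZFC. The infinity norm is $|\cdot|$. A *polytope* is the convex hull of a nonempty finite set, and it is *rational* if its vertices are. The first infinite and first uncountable ordinals are $\omega$ and $\omega_1$. For sets $Z_\beta$ indexed by ordinals, $Z_{<\beta}:=\bigcup_{\beta'<\beta}Z_{\beta'}$, and $Z_\infty$ is the union of all of them. *Projective* sets are those obtained from Borel sets by finitely many projections and complementations.

### 2.2. Systems and Properties

Consider the system
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad x(k)\in\mathbb R^n,\ u(k)\in U,\ w(k)\in W. \tag{2.1}$$
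A *controller* is a sequence of maps $\mu_k:(\mathbb R^n)^{k+1}\to U$, applied as $u(k)=\mu_k(x(0),\dots,x(k))$. It is *Borel* if every $\mu_k$ is Borel measurable.

**Definition 2.1.** *(Reach problem)* A reach problem is a tuple $\mathcal P=(A,B,U,W,Y,T)$, where $U$, $W$, and $T\subseteq Y$ are polytopes. A trajectory is *successful* if, for some $k$, one has $x(k)\in T$ and $x(i)\in Y$ for all $i<k$. The set $\mathrm{Win}(\mathcal P)$ consists of the initial states from which some controller makes all trajectories successful.

We call $\mathcal P$ *nondegenerate* if $A$ is Schur stable, $B$ is the identity, and all four polytopes have nonempty interior.

Success is described by a DSA with three states: waiting, done, and failed. Its only accepting pair is $\langle E,\emptyset\rangle$, where $E=\{\text{waiting},\text{failed}\}$.

The method of [1, Theorem 3.4] takes any DSA for the property and deletes transitions until no state of its sets $E_r$ lies on a cycle. It then seeks an HCI set, that is, a robustly controlled invariant set of the product of (2.1) with the reduced automaton. We say that *the HCI method succeeds from $x$* if, for some choice of DSA and reduction, an HCI set contains the initial product state associated with $x$.

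### 2.3. Problem Formulation

Let $pre(Z):=\{x\mid \exists u\in U,\ Ax+Bu+W\subseteq Z\}$.

**Definition 2.2.** *(Budget)* For each ordinal $\beta$, set
$$Z_\beta:=T\cup\big(Y\cap pre(Z_{<\beta})\big). \tag{2.2}$$
The budget $\mathrm{bud}(x)$ of $x\in Z_\infty$ is the least $\beta$ with $x\in Z_\beta$.

Thus the controller announces an ordinal and has to lower it after each step spent waiting. The next result relates budgets to controllers.

**Proposition 2.3.** *For every reach problem, the following hold.*

*(a) $\mathrm{Win}(\mathcal P)=Z_\infty$, and the budgets form an initial segment of the ordinals.*

*(b) The HCI method succeeds from $x$ if and only if $x\in Z_{<\omega}$.*

*(c) If a Borel controller wins from $x$, then $x\in Z_{<\omega_1}$.*

The proof, which uses standard arguments, is in Appendix A.1.

**Problem 2.4.** Which ordinals occur as budgets of reach problems, and how complicated can the winning regions be?

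**Example 1.** (Running example) Take the system without input
$$x_1(k+1)=2x_1(k)+w(k),\qquad x_2(k+1)=x_2(k)/2,\qquad w(k)\in[0,1].$$
Let $Y=[0,3]\times[0,4]$ and $T=\mathrm{conv}\big(\{(0,2)\}\cup([1,3]\times[0,1])\big)$, and start at $(0,4)$.

If $w(0)=0$, then $x(1)\in T$. Otherwise $x_1$ at least doubles at each step. At the first $k\ge2$ with $x_1(k)\ge1$, the state lies in $[1,3]\times[0,1]$. Hence every successor of $(0,4)$ has a finite budget.

Points of $T$ with $x_2\le1$ satisfy $x_1\ge1/2$, so these budgets are unbounded as $w(0)\downarrow0$. Therefore $\mathrm{bud}((0,4))=\omega$.

## 3. Realization of Inductive Definitions

### 3.1. Inductive Sets

Let $\mathbf R=(\mathbb R,+,\cdot,<,0,1,\mathbb Z)$. First-order logic over $\mathbf R$ is a form of second-order arithmetic. The sets it defines with real parameters are the projective sets [16, §37].

**Definition 3.1.** *(Positive induction [12])* A *positive formula* $\varphi(r,S)$ is a parameter-free first-order formula over $\mathbf R$, with free variables $r=(r_1,\dots,r_k)$ and an extra $k$-ary predicate $S$ that occurs only positively. Set
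$$I_\varphi^\beta:=\{r\in\mathbb R^k\mid\varphi(r,I_\varphi^{<\beta})\}.$$
The *stage* $|r|_\varphi$ of $r\in I_\varphi^\infty$ is the least $\beta$ with $r\in I^\beta_\varphi$. A set is *inductive* if it is obtained from some $I^\infty_\varphi$ by fixing some coordinates. The *closure ordinal* $\kappa$ is the least ordinal above all stages of all positive formulas.

Real parameters can be carried as additional arguments of $S$ without changing stages. In particular, every projective set is inductive. We use one further fact.

**(U)** There is a positive formula $\varphi$ whose stages are all the ordinals below $\kappa$, and for which every inductive subset of $\mathbb R$ equals $\{s\mid(p,s)\in I_\varphi^\infty\}$ for some $p\in\mathbb R^{k-1}$.

Indeed, the parametrization theorem [12, §5D] provides $\varphi$ with the second property. By diagonalization, the complement of $I^\infty_\varphi$ is not inductive. The closure theorem [12, §2B] says that this complement is inductive whenever the stages are bounded below $\kappa$. This gives the first property.

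**Theorem 3.2.** *From a positive formula $\varphi$, one can compute a rational nondegenerate reach problem $\mathcal P$ for which there is a map $\iota:\mathbb R^k\to\mathbb R^n$ with the following properties.*

*(i) $\iota(r)\in\mathrm{Win}(\mathcal P)$ if and only if $r\in I^\infty_\varphi$.*

*(ii) In that case, $\mathrm{bud}(\iota(r))\ge|r|_\varphi$.*

*(iii) For rational $r$, the point $\iota(r)$ is rational and computable from $\varphi$ and $r$. For a fixed coordinate vector $e$, one has $\iota(p,s)=\iota(p,0)+se$ for all $p\in\mathbb R^{k-1}$ and $s\in[0,1]$.*

The construction has three steps, described next. Their proofs and that of Theorem 3.2 are in Appendix A.2.

### 3.2. A Piecewise Linear Game

**Definition 3.3.** *(Game)* A game $(R,G,\Omega)$ consists of moves $R\subseteq\mathbb R^d\times\Omega\times\mathbb R^d$ and a goal $G\subseteq\mathbb R^d$. At position $v$, the environment picks $\eta\in\Omega$. The controller then picks $v'$ with $(v,\eta,v')\in R$. It wins on reaching $G$, and loses if it is stuck before that or never reaches $G$. Set
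$$\Gamma_\beta:=G\cup\{v\mid\forall\eta\in\Omega\ \exists v'\in\Gamma_{<\beta},\ (v,\eta,v')\in R\}.$$
The *rank* of $v\in\Gamma_\infty$ is the least $\beta$ with $v\in\Gamma_\beta$.

As in Proposition 2.3(a), the winning positions are those in $\Gamma_\infty$.

**Lemma 3.4.** *From $\varphi$, one can compute a game $\mathcal G_1=(C,G_1,[0,1])$ in which $C=C_1\cup\dots\cup C_J\subseteq[0,1]^{2d+1}$ is a union of rational polytopes, $G_1=\{y\in[0,1]^d\mid y_1=1\}$, and $(y,\theta,y)\in C$ for all $y\in G_1$ and $\theta\in[0,1]$. For each $r\in\mathbb R^k$, there is a position $y(r)\notin G_1$ such that:*

*(a) under $\theta=0$, it has exactly one successor $y'(r)$;*

*(b) $y'(r)$ is winning if and only if $r\in I^\infty_\varphi$, and its rank is then at least $|r|_\varphi$.*

### 3.3. Convexification

Replacing $C$ by its convex hull would give the controller illegal moves. We instead allow arbitrary moves and let the environment demand a check of the last one. A clock performs the check by presenting the pieces $C_j$ as the goal, one at a time.

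Put $\gamma_j:=(j,j^2)$ for $j=0,\dots,J$, and $\gamma_{J+1}:=\gamma_0$. Each $\gamma_j$ is a vertex of the convex hull of these points. The new positions are
$$v=(z,t,\gamma)\in V:=[0,1]^{2d+1}\times[0,1]\times\mathrm{conv}\{\gamma_0,\dots,\gamma_J\}.$$
Here $z=(z^-,z^\circ,z^+)$ records the last move of $\mathcal G_1$. The environment picks $\eta=(\theta,\sigma)\in\Omega:=[0,1]^2$, where $\sigma$ is the strength of its challenge.

Let $R\subseteq V\times\Omega\times V$ be the polytope given by
$$(\gamma,\gamma')\in\mathrm{conv}\{(\gamma_j,\gamma_{j+1})\mid 0\le j\le J\}, \tag{3.1}$$
$$t\le t',\qquad\sigma\le t',\qquad t'\le2(t+\sigma), \tag{3.2}$$
$$|z'^{-}-z^+|\le t',\qquad|z'^{\circ}-\theta|\le t', \tag{3.3}$$
$$|z'-z|\le2(1-t'). \tag{3.4}$$
With $C_0:=\{z\in[0,1]^{2d+1}\mid z^-\in G_1\}$, the goal is the polytope
$$G_2:=\mathrm{conv}\Big(\big(C_0\times\{0\}\times\{\gamma_0\}\big)\ \cup\ \bigcup_{j=1}^J\big(C_j\times\{1\}\times\{\gamma_j\}\big)\Big). \tag{3.5}$$

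**Lemma 3.5.** *Let $z\in[0,1]^{2d+1}$ satisfy $z^-\notin G_1$, and let $0\le j\le J$. The position $(z,0,\gamma_j)$ is winning in $\mathcal G_2:=(R,G_2,\Omega)$ if and only if $z\in C$ and $z^+$ is winning in $\mathcal G_1$. Its rank is then at least the rank of $z^+$.*

A full challenge, $\sigma=1$, freezes $z$ for good. A fractional challenge gives the environment nothing, since an honest controller can amplify it to a full one and pass the check.

**Example 1** (continued). Both mechanisms appear in the running example. The coordinate $x_2$ is a clock that selects a slice of the convex target. The coordinate $x_1$ amplifies any positive disturbance, so the target separates $w(0)=0$ from $w(0)>0$.

### 3.4. The Linear System

The plant stores one move of $\mathcal G_2$ and the next choice of the environment. For $\xi=(v^-,\eta^-,v,\eta)$, let $A_0\xi:=(v,\eta,0,0)$ and
$$U_0:=\{0\}\times\{0\}\times V\times\{0\},\qquad W_0:=\{0\}\times\{0\}\times\{0\}\times\Omega,$$
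$$Y_0:=R\times\Omega,\qquad T_0:=\{\xi\in Y_0\mid v\in G_2\}.$$

One more coordinate gives these polytopes an interior. The norm $\|\xi\|:=\max\{|(v^-,\eta^-)|,\,2|(v,\eta)|\}$ satisfies $\|A_0\xi\|\le\|\xi\|/2$. With distances taken in this norm, define
$$K^{[h]}:=\{(\xi,\tau)\mid0\le\tau\le h,\ \mathrm{dist}(\xi,K)\le\tau\}.$$
Set $A:=\mathrm{diag}(A_0,\tfrac12)$, $B:=\mathbf I$, and
$$U:=\{(\xi,-\tau)\mid(\xi,\tau)\in U_0^{[1]}\},\quad W:=W_0^{[1]},\quad Y:=Y_0^{[2]},\quad T:=T_0^{[2]}. \tag{3.6}$$
This is a rational nondegenerate reach problem of dimension $n=4d+13$.

**Lemma 3.6.** *Let $\xi=(v^-,\eta^-,v,\eta)\in Y_0\setminus T_0$. The state $(\xi,0)$ is winning for (3.6) if and only if $(v,\eta,v')\in R$ for some winning position $v'$ of $\mathcal G_2$. In that case, $v'$ can be chosen with rank at most $\mathrm{bud}((\xi,0))$.*

## 4. Size of the Budgets

We can now answer Problem 2.4.

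**Theorem 4.1.** *Every reach problem has an inductive winning region, and all its budgets are below $\kappa$. Conversely, there are a rational nondegenerate reach problem $\mathcal P^*$ and a coordinate vector $e$ such that:*

*(a) every ordinal below $\kappa$ is the budget of some state;*

*(b) every inductive subset of $[0,1]$ equals $\{s\in[0,1]\mid x+se\in\mathrm{Win}(\mathcal P^*)\}$ for some $x\in\mathbb R^n$.*

*In particular, $\mathrm{Win}(\mathcal P^*)$ is not projective, and hence not Borel.*

The states in Theorem 4.1 need not be rational. The next result shows that uncountable budgets also occur at rational states, and that $\kappa>\omega_1$.

**Theorem 4.2.** *There are a rational nondegenerate reach problem and a rational winning state $x_0$ with $\mathrm{bud}(x_0)\ge\omega_1$. No Borel controller wins from $x_0$, and the HCI method fails from $x_0$.*

*Moreover, there are a polytope $Y_1$ and a nonempty open set $O$ with the following property. From every state of $O$, the requirement "$x(1)\in Y_1$ and $(x(1),x(2),\dots)$ is successful" can be enforced, but not by a Borel controller.*

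The following elementary observation explains why none of this is seen in the usual setting of backward reachability.

**Proposition 4.3.** *If a reach problem satisfies $T\subseteq pre(T)$, then all its budgets are finite.*

These three results are proved in Appendix A.3.

## 5. Complexity

Let REACH be the set of pairs $(\mathcal P,x)$ in which $\mathcal P$ is rational and nondegenerate and $x\in\mathrm{Win}(\mathcal P)$ is rational. The dimension is part of the input, and pairs are coded by natural numbers.

**Theorem 5.1.** *The set of true sentences of second-order arithmetic is many-one reducible to REACH. Consequently, REACH has no parameter-free definition in $\mathbf R$.*

This is stronger than undecidability. Consider a proof rule that asks for a polynomial, continuous, or Borel certificate satisfying fixed conditions that are first-order over $\mathbf R$. Such certificates are coded by reals, so the instances accepted by the rule form a definable set. If the rule is sound, it therefore misses some winnable rational instance, even if certificates could be found and checked at no cost.

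**Corollary 5.2.** *Assume that ZFC is consistent. There are a rational nondegenerate reach problem and a segment with rational endpoints such that ZFC neither proves nor refutes that the winning part of the segment is measurable for one-dimensional Lebesgue measure.*

Scalar systems behave differently, for all $\omega$-regular properties.

**Proposition 5.3.** *Let (2.1) have a scalar state, a scalar input, and rational data, with $B\ne0$ and $U$ of positive length. Let each label region be a finite union of intervals with rational or infinite endpoints. Given a DSA and a compact rational interval $Y$, consider the states from which acceptance can be enforced without leaving $Y$. They form a computable finite union of intervals with rational endpoints.*

Appendix A.4 contains the proofs for this section.

## 6. Conclusion

For convex polytopic reach problems, HCI sets certify exactly the states of finite budget, and Borel controllers win only from states of countable budget. The full winning region can require every ordinal below $\kappa$. Stability, full actuation, and rational data do not prevent this.

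The construction uses exact constraints and a dimension that we have not optimized. It does not conflict with completeness under a margin [3, 4]. We leave open the least dimension in which uncountable budgets occur.

## Appendix A. Proof of Statements

### A.1. Proof of Proposition 2.3

(a) At each $x\in Z_\infty\setminus T$, choose an input that makes every successor have a smaller budget. Ordinals cannot decrease forever, so all trajectories are successful.

If $x\notin Z_\infty$, then $x\notin T$. Since $Z_\infty$ is a fixed point of (2.2), either $x\notin Y$ or every input admits a successor outside $Z_\infty$. The disturbance can therefore prevent success.

Finally, if no state has budget $\beta$, then $Z_\beta=Z_{<\beta}$ is a fixed point, and no larger budget occurs.

(b) Let $\mathrm{bud}(x)=N<\omega$. Unroll the waiting loop into a chain of $N+1$ states followed by the original waiting state. Delete the original waiting state and the failed state. The product states reachable under the controller of (a) form an HCI set.

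Conversely, the words with an infinite run in a reduced automaton form a compact set, and all of them are accepted. This set is covered by the increasing open sets "success occurs by time $N$". One $N$ therefore serves all these words. If the HCI method succeeds from $x$, success can be enforced within $N$ steps, and induction on $N$ gives $x\in Z_N$.

(c) Consider the finite closed-loop histories that start at $x$ and avoid $T$. They form a Borel set, and one-step extension is a Borel relation on it. The relation is well-founded because the controller wins. Every analytic well-founded relation on a Polish space has countable rank [16, Theorem 31.1].

Each of these histories ends in $Y$. Each of its successors either lies in $T$ or ends a history of smaller rank. By induction, a history of rank $\beta$ ends in $Z_{1+\beta}$. Hence $\mathrm{bud}(x)$ is countable. ∎

### A.2. Proof of Lemmas 3.4–3.6 and Theorem 3.2

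**Proof of Lemma 3.4.**

*Step 1: linear rules.* A *linear formula* has variables ranging over $[0,1]$. It is built with $\wedge,\vee,\exists,\forall$ from non-strict rational linear inequalities and from *calls* $S_i(\cdot)$ whose arguments are variables. Consider finitely many rules $S_i(\bar a)\Leftarrow\psi_i$, where $\psi_i$ is linear with free variables among $\bar a$. By monotonicity, the rules have a least solution.

We associate a game with the rules. A position consists of a *mode* and an assignment to all variables. The mode is an occurrence of a subformula or the symbol "accept". The moves are as follows, with unmentioned variables unchanged.

- At an inequality, go to accept if it holds. Otherwise there is no move.
- At a disjunction, go to either part.
- At a conjunction, go to the first part if $\theta\le1/2$, or to the second if $\theta\ge1/2$.
- At $\exists a\,\psi$, give $a$ any value and go to $\psi$.
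- At $\forall a\,\psi$, set $a:=\theta$ and go to $\psi$.
- At a call of $S_i$, copy the arguments to $\bar a$, set all other variables to zero, and go to $\psi_i$.
- At accept, stay.

Code the modes by distinct rationals in $[0,1]$, with accept coded by $1$, and store the mode in $y_1$. The moves then form a finite union of rational polytopes.

A position is winning exactly when its subformula is true in the least solution. "Only if" follows by induction on the rank. For "if", let $S_i'$ be the set of arguments for which the position entered by a call of $S_i$ is winning. By induction on formulas, truth under $(S_i')$ implies winning. Thus $(S_i')$ is closed under the rules, and so it contains the least solution.

*Step 2: arithmetic.* Take the rules
$$\begin{aligned}
\mathrm{Pos}(a)&\Leftarrow a\ge\tfrac12\ \vee\ \exists a'\,\big(a'=2a\wedge\mathrm{Pos}(a')\big),\\
\mathrm{Int}(g,c)&\Leftarrow g=0\ \vee\ \exists g'\,\big(g=g'+c\wedge\mathrm{Int}(g',c)\big),\\
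\mathrm{Dy}(a,b,c)&\Leftarrow a=c=0\ \vee\ \exists a'\exists c'\,\Big(\mathrm{Dy}(a',b,c')\ \wedge\\
&\qquad\big[(2a=a'\wedge2c=c')\vee(2a=a'+1\wedge2c=c'+b)\big]\Big),\\
\mathrm{Mul}(a,b,c)&\Leftarrow\forall\epsilon\,\Big(\epsilon=0\ \vee\ \exists a'\exists c'\,\big(|a-a'|\le\epsilon\wedge|c-c'|\le\epsilon\wedge\mathrm{Dy}(a',b,c')\big)\Big).
\end{aligned}$$
In the least solution, $\mathrm{Pos}(a)$ means $a>0$, and $\mathrm{Int}(g,c)$ means $g\in\{0,c,2c,\dots\}$. The relation $\mathrm{Dy}(a,b,c)$ means that $a\in[0,1)$ is dyadic and $c=ab$. By density of the dyadic numbers, $\mathrm{Mul}(a,b,c)$ means $c=ab$.

Let $f$ be a rational polynomial in variables from $[0,1]$. Its monomials take values in $[0,1]$, so they can be named using $\exists$ and $\mathrm{Mul}$. This turns $f$ into an affine expression $\ell$. Then $f\ge0$ becomes $\ell\ge0$, and $f>0$ becomes $\exists\epsilon\,(\epsilon\le\ell\wedge\mathrm{Pos}(\epsilon))$.

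*Step 3: translation.* Write $\varphi$ without negations, using only the atoms $f\ge0$, $f>0$, $r_i\in\mathbb Z$, and $S$ applied to variables. This is possible because $r_i\notin\mathbb Z$ is equivalent to $\exists m\,(m\in\mathbb Z\wedge m<r_i<m+1)$.

Represent a real number by any triple $(a,b,c)\in[0,1]^3$ with $c>0$ and value $(a-b)/c$. Translate each subformula $\psi$ to a linear formula $\psi^*$, keeping $\wedge$ and $\vee$, as follows.

- In polynomial atoms, clear the positive denominators and use Step 2.
- Replace membership in $\mathbb Z$ by $\exists g\,\big(\mathrm{Int}(g,c)\wedge(g=a-b\vee g=b-a)\big)$.
- Replace an existential quantifier by $\exists a\exists b\exists c\,(\mathrm{Pos}(c)\wedge\cdots)$.
- Replace a universal quantifier by $\forall a\forall b\forall c\,(c=0\vee\cdots)$.
- Replace $S$ by a call of a new predicate $S^*$ on the triples.

Add the rules $S^*(\bar a)\Leftarrow\varphi^*$ and $\mathrm{Start}(\bar a)\Leftarrow S^*(\bar a)$, and let $\mathcal G_1$ be the resulting game. Let $y(r)$ have as its mode the call in the last rule. Its arguments are the triples
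$$\big(\max\{r_i,0\},\ \max\{-r_i,0\},\ 1\big)\big/\max\{1,|r_i|\}, \tag{A.1}$$
and its other variables are zero. Its unique successor $y'(r)$ has mode $\varphi^*$. This gives (a).

For (b), let $\psi$ be a subformula of $\varphi$, and take an assignment that represents values of its free variables. If $\psi$ holds with $S=I_\varphi^{<\beta}$, then $\psi^*$ is true in the least solution. This follows by induction on $\beta$ and, within it, on $\psi$. Hence $r\in I_\varphi^\infty$ implies that $y'(r)$ is winning.

Conversely, suppose that the position with mode $\psi^*$ has rank at most $\beta$. We show by induction on $\beta$ that $\psi$ holds with $S=I^{<\beta}_\varphi$.

- For arithmetic atoms, this follows from Steps 1 and 2.
- For connectives and quantifiers, the relevant positions of the immediate subformulas have smaller rank. Positivity then gives the claim. Here the branch $c=0$ is losing whenever $c>0$, and the conjunct $\mathrm{Pos}(c)$ forces an existential witness to represent a real.
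- For an atom $S(r')$, the next position has mode $\varphi^*$ and some rank $\beta'<\beta$. Thus $\varphi(r',I_\varphi^{<\beta'})$ holds, and $r'\in I_\varphi^{\beta'}\subseteq I_\varphi^{<\beta}$.

Taking $\psi=\varphi$ shows that $r\in I_\varphi^\beta$ whenever $y'(r)$ has rank at most $\beta$. ∎

**Proof of Lemma 3.5.** Since $\gamma_j$ is a vertex, (3.1) forces the clock to move from $\gamma_j$ to $\gamma_{j+1}$. For the same reason, the slice of $G_2$ at $\gamma_j$ is exactly the piece with index $j$ in (3.5).

*Sufficiency.* Let $z\in C$, and let $z^+$ be winning. The controller plays as follows.

- If $t+\sigma\ge1/2$, it sets $t'=1$ and $z'=z$. Conditions (3.2) and (3.4) hold, and (3.3) is vacuous.
- Otherwise it sets $t'=\min\{1/2,2(t+\sigma)\}$ and $z'=(z^+,\theta,y)\in C$. Here $y$ has smaller rank than $z^+$, or $y=z^+$ if $z^+\in G_1$. Conditions (3.2) and (3.3) hold, and (3.4) is vacuous.

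Throughout the play, $z\in C$ and $z^+$ is winning.

If all challenges are zero, then $t$ remains zero. After finitely many rounds, $z^-\in G_1$ holds permanently. The goal is reached at the next visit to $\gamma_0$.

If some challenge is positive, then $t$ becomes positive. It at least doubles until it reaches $1/2$ or $1$, and afterwards it equals $1$. From then on, $z$ is a fixed point of some $C_i$ with $i\ge1$. The goal is reached at the next visit to $\gamma_i$.

*Necessity and ranks.* Suppose that $(z,0,\gamma_j)$ has rank $\beta$ and $z^-\notin G_1$. We argue by induction on $\beta$. The position is not in $G_2$, so every choice of the environment has an answer of smaller rank.

First take $\sigma=1$. By (3.2) and (3.4), all later positions have $t=1$ and the same $z$. Such a position lies in $G_2$ only if $z\in C_i$ for some $i\ge1$. Hence $z\in C$.

If $z^+\in G_1$, its rank is zero and we are done. Otherwise take $\sigma=0$ and any $\theta$. By (3.2) and (3.3), the answer has $t'=0$ and $z'=(z^+,\theta,y)$ for some $y$. Since $z'^-\notin G_1$, the induction hypothesis applies. It gives $(z^+,\theta,y)\in C$ and shows that $y$ has rank below $\beta$. As $\theta$ was arbitrary, $z^+$ has rank at most $\beta$. ∎

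**Proof of Lemma 3.6.** Let $Z^0_\beta$ be the sets (2.2) for the problem $(A_0,\mathbf I,U_0,W_0,Y_0,T_0)$, and let $Z_\beta$ be those for (3.6). We first prove, by induction on $\beta$, that
$$\bar\xi\in Z_\beta^0,\quad\|\xi-\bar\xi\|\le\tau\le2\quad\Longrightarrow\quad(\xi,\tau)\in Z_\beta, \tag{A.2}$$
$$(\xi,0)\in Z_\beta\quad\Longrightarrow\quad\xi\in Z^0_\beta. \tag{A.3}$$
Both are clear for target states.

For (A.2), note that $(\xi,\tau)\in Y$. Let $\bar u\in U_0$ send $\bar\xi$ into $Z^0_{<\beta}$, and apply $(\bar u,0)$. Given $(w,\delta)\in W$, choose $\bar w\in W_0$ with $\|w-\bar w\|\le\delta$. Then
$$\|(A_0\xi+\bar u+w)-(A_0\bar\xi+\bar u+\bar w)\|\le\tau/2+\delta\le2.$$
The last coordinate of the successor is $\tau/2+\delta$, so the induction hypothesis applies.

For (A.3), take an input that sends $(\xi,0)$ into $Z_{<\beta}\subseteq Y$. Its last coordinate is nonpositive by (3.6). It is also nonnegative, as one sees by taking a disturbance in $W_0\times\{0\}$. Hence the input lies in $U_0\times\{0\}$. Now apply the induction hypothesis to the successors under $W_0\times\{0\}$.

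It remains to prove the lemma for the sets $Z_\beta^0$. The successors of $(v^-,\eta^-,v,\eta)$ are the states $(v,\eta,v',\eta')$, where the controller picks $v'\in V$ and the disturbance picks $\eta'\in\Omega$. They lie in $Y_0$ exactly when $(v,\eta,v')\in R$. Thus a legal move to a winning $v'$, followed by a winning strategy of $\mathcal G_2$, wins the reach problem.

For the converse, we claim that
$$(v,\eta,v',\eta')\in Z^0_{<\beta}\ \text{ for all }\eta'\in\Omega\quad\Longrightarrow\quad v'\in\Gamma_\beta. \tag{A.4}$$
We use induction on $\beta$ and may assume $v'\notin G_2$. For each $\eta'$, the state in (A.4) lies in $Z^0_{\beta'}\setminus T_0$ for some $\beta'<\beta$. So there is $v''$ with $(v',\eta',v'',\eta'')\in Z^0_{<\beta'}$ for all $\eta''$. Then $(v',\eta',v'')\in R$, and $v''\in\Gamma_{\beta'}$ by induction. This proves (A.4).

Finally, if $\xi\in Z_\beta^0\setminus T_0$, then (2.2) supplies a legal move $v'$ that satisfies the premise of (A.4). ∎

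**Proof of Theorem 3.2.** Use the problem (3.6), and put
$$v^-:=\big((0,0,0),0,\gamma_J\big),\qquad v(r):=\big((0,0,y(r)),0,\gamma_0\big),\qquad\iota(r):=\big((v^-,0,v(r),0),\,0\big).$$
Conditions (3.1)–(3.4) give $(v^-,0,v(r))\in R$. Also $v(r)\notin G_2$, because $0\notin G_1$. Hence Lemma 3.6 applies.

Under $\eta=(0,0)$, the moves from $v(r)$ lead exactly to the positions $((y(r),0,y),0,\gamma_1)$ with $y\in[0,1]^d$. By Lemmas 3.4 and 3.5, such a position is winning if and only if $y=y'(r)$ and $r\in I^\infty_\varphi$. Its rank is then at least $|r|_\varphi$. This proves (i) and (ii).

All constructions are effective. For $s\in[0,1]$, the triple (A.1) is $(s,0,1)$, and it occurs once in $\iota(p,s)$. This proves (iii). ∎

### A.3. Proof of Theorems 4.1 and 4.2 and Proposition 4.3

**Proof of Theorem 4.1.** The sets (2.2) are generated by the positive formula
$$x\in T\ \vee\ \big(x\in Y\wedge\exists u\in U\ \forall w\in W\ S(Ax+Bu+w)\big),$$
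with the data of the problem carried as extra arguments. By Proposition 2.3(a), the winning region is inductive. Its budgets are stages, so they are below $\kappa$.

Let $\mathcal P^*$ be given by Theorem 3.2 for the formula in (U). Its budgets form an initial segment of the ordinals. By Theorem 3.2(ii), each ordinal below $\kappa$ is at most some budget. This proves (a). Part (b) follows from Theorem 3.2(i) and (iii).

If $\mathrm{Win}(\mathcal P^*)$ belonged to some level of the projective hierarchy, all its sections would belong to that level. This contradicts (b), because the hierarchy is strict on $[0,1]$ [16, §37]. ∎

**Proof of Theorem 4.2.** Let the binary digits of a real $p$ code a relation on $\mathbb N$. Define a relation $\prec$ on $\mathbb R^2$ by the following pairs, for every $p$ that codes a well-order of $\mathbb N$:

- $(p,i)\prec(p,j)$ whenever $i$ precedes $j$ in that order;
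- $(p,i)\prec(0,-1)$ for all $i\in\mathbb N$.

This relation is well-founded and is definable in $\mathbf R$ without parameters. Every infinite countable ordinal is the type of a coded well-order, so $(0,-1)$ has rank $\omega_1$.

For the positive formula $\forall r'\,(r'\not\prec r\vee S(r'))$, stages coincide with ranks under $\prec$. Theorem 3.2 gives a rational winning state $x_0=\iota(0,-1)$ with budget at least $\omega_1$. Proposition 2.3 excludes Borel controllers and the HCI method.

For the last assertion, write $x_0=(\xi_0,0)$ and choose an input that lowers the budget. By the proof of (A.3), it has the form $(\bar u,0)$ with $\bar u\in U_0$. Put
$$\bar x:=Ax_0+(\bar u,0),\qquad Y_1:=\bar x+W,\qquad O:=\{(\xi,\tau)\mid\|\xi-\xi_0\|<\tau<2\}.$$
For $x=(\xi,\tau)\in O$, the input $u=(\bar u-A_0(\xi-\xi_0),-\tau/2)$ belongs to $U$ and satisfies $Ax+u=\bar x$. Since $Y_1\subseteq\mathrm{Win}(\mathcal P)$, the requirement can be enforced from $x$.

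Conversely, the first input of any enforcing controller satisfies $Ax+u+W\subseteq\bar x+W$. As $W$ is bounded and nonempty, this forces $Ax+u=\bar x$. If the controller were Borel, we could apply $(\bar u,0)$ at $x_0$ and copy it afterwards. This would be a Borel winning controller from $x_0$, which does not exist. ∎

**Proof of Proposition 4.3.** Since $T\subseteq Y\cap pre(T)$, we have $Z_{N+1}=Y\cap pre(Z_N)$ for finite $N$. These sets are therefore convex and increasing. If $Ax+Bu+W\subseteq Z_{<\omega}$, the finitely many vertices of this polytope lie in a single $Z_N$. By convexity, so does the whole polytope. Hence $Z_\omega=Z_{<\omega}$. ∎

### A.4. Proof of Theorem 5.1, Corollary 5.2, and Proposition 5.3

**Proof of Theorem 5.1.** Translate a sentence of second-order arithmetic into a sentence of $\mathbf R$. View it as a positive formula in which neither $r$ nor $S$ occurs. By Theorem 3.2, the sentence is true exactly when the computable pair $(\mathcal P,\iota(0))$ belongs to REACH.

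Computable maps are definable. A parameter-free definition of REACH would thus define second-order truth within second-order arithmetic, contrary to Tarski's undefinability theorem. ∎

**Proof of Corollary 5.2.** Gödel's well-ordering of the constructible reals yields a parameter-free $\Sigma^1_2$ formula that, under the axiom of constructibility, defines a nonmeasurable subset of $[0,1]$ [17, Chapter 25]. Under Martin's axiom and the negation of the continuum hypothesis, every $\Sigma^1_2$ set is measurable [18]. Each of these extensions is consistent if ZFC is.

Apply Theorem 3.2 to this formula, in which $S$ does not occur. ZFC proves that the winning part of the segment from $\iota(0)$ to $\iota(1)$ is an isometric copy of the subset of $[0,1]$ that the formula defines. ∎

**Proof of Proposition 5.3.** Convert the DSA into a deterministic parity automaton with states $Q$, transition function $\delta$, and priority function $\pi$. Let $L$ be the labeling. For a family $H=(H_{i,q})$ of subsets of $Y$, indexed by priorities and states, define
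$$\Psi(H)_q:=\{x\in Y\mid x\in pre(H_{\pi(q'),q'}),\ \text{where }q'=\delta(q,L(x))\}.$$
The winning region of the product game is a nested expression of least and greatest fixed points of $\Psi$, with one fixed point per priority. This holds on infinite arenas as well [19, 20].

Let $Z\subseteq\mathbb R$ be arbitrary. If $A=0$, then $pre(Z)$ is empty or all of $\mathbb R$. Otherwise, it is a union of intervals of length $|B/A|\cdot\mathrm{length}(U)>0$. In both cases, the number of its components that meet $Y$ has a computable bound independent of $Z$. Hence there is a computable $K$ such that every value of $\Psi$ lies in the family $\mathcal F$ of $Q$-tuples of unions of at most $K$ subintervals of $Y$.

Members of $\mathcal F$ are described by a fixed number of endpoints and inclusion flags. On these descriptions, $\Psi$ and set inclusion are first-order definable in linear real arithmetic with rational coefficients.

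Every fixed point in the nested expression is a value of $\Psi$, and so lies in $\mathcal F$. A least or greatest fixed point is therefore also the least or greatest among the fixed points in $\mathcal F$. By induction on the nesting depth, we can effectively write a first-order definition of the winning region. Quantifier elimination then produces the required intervals. ∎
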